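# No Unlucky Users: A Four-Moment Theorem for Seed-Based Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A seed-based watermark with a fixed key and a fixed identifier gives each user their own non-Gaussian seed distribution. Gesny and Giboulot warn that some user may then receive poor images, and they rely on a secret rotation to make the seeds nearly Gaussian. We ask how much quality the worst-off user actually loses, for an arbitrary generator and quality score chosen before the key. For positive-rate codes that leave a constant fraction of the $L$ latent coordinates unmarked, we compute this loss asymptotically. The worst generator only needs two features of the seed: one coordinate and the norm. For the lattice embeddings evaluated by Gesny and Giboulot, the loss passes from zero to one at codeword size $\sqrt L$. At linear codeword size, it vanishes if and only if the embedding matches four Gaussian moments. A three-point embedding achieves this at positive capacity. The proofs rest on an invariance principle for all bounded measurable functions, uniform over exponentially many codewords.

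## 1 Introduction

Seed-based watermarking hides a message in the Gaussian noise from which a diffusion model starts. Gaussian Shading [2] writes one bit in the sign of each coordinate. The Secure Seed-Based scheme (SSB) of Gesny and Giboulot [1] replaces signs by lattice cells and places them along secret directions.

In the attribution scenario of [1], neither the key nor a user's codeword ever changes. Preserving the Gaussian law on average over users is then insufficient, since an *unlucky user* may be confined to bad seeds. The true divergence from the Gaussian law is infinite, so [1] scores a Gaussian surrogate with the same mean and variance. This leaves open whether unlucky users exist.

Other works avoid the question by drawing a new codeword for every image, using a nonce [3] or a pseudorandom code [4, 5]. Their guarantees under a reused key are computational. Here the codeword stays fixed, and we ask what the rotation alone provides.

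The closest mathematical results concern non-Gaussian component analysis [6, 7]. Diakonikolas, Kane, Ren and Sun [7, Proposition 3.1] show that a bounded function barely notices a moment-matching distribution planted in a random subspace. Their subspace has dimension at most $L^\lambda$ with $\lambda<1$, and their failure probability is $2^{-L^{\Omega(c)}}$ with $c<(1-\lambda)/4$. A linear payload requires a subspace of linear dimension and control of $2^{\Theta(L)}$ distributions at once. Klartag and Regev [8] show that a random subspace of linear dimension samples an arbitrary set, but they treat one subspace at a time. The usual invariance principles [9, 10] need smoothness, or low degree and small influences, and none of these can be assumed of a generator.

We make three contributions. First, we define a model-independent measure of the worst user's loss. Second, we determine its order for every moment-matching level and its limit at the critical payloads. Third, we give an embedding whose loss vanishes while almost all coordinates carry a bit.

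## 2 Decoupling the generator from the key

**Fixed-identifier scenario.** Alice trains a generator and chooses a prompt distribution and a quality score in $[0,1]$. Only then does she draw her key. She wants every identifier that she might issue to receive the average quality of the unwatermarked model.

All her choices before the key are summarized by a Borel function $q:\mathbb R^L\to[0,1]$, the expected score of a seed.

### 2.1 Rotated embeddings

Let $M\le L$ be the codeword size (denoted $M'$ in [1]), let $\alpha=M/L$, and let $\mathcal C\subseteq\{\pm1\}^M$ be the codebook. We write $\gamma$ for the standard Gaussian law in any dimension and $g$ for a sample of it.

**Definition 1 (Rotated embedding).** Fix a law $\nu\notin\{\gamma,\delta_0\}$ on $\mathbb R$ with $\int e^{x^2/4}d\nu<\infty$. The key is a Haar orthogonal matrix $U$ with columns $u_1,\dots,u_L$. The watermarked distribution $Q_{U,c}$ is the law of
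$$z=\sum_{i\le M}c_ix_iu_i+\sum_{i>M}x_iu_i,$$
where the $x_i$ are independent, with law $\nu$ for $i\le M$ and law $\gamma$ otherwise.

This includes every $(\Delta,\delta)$-SSB system with uniformly random orthonormal carriers. Discrete laws, such as those with $\delta=0$, are allowed.

Let $m_j$ be the moments of $\nu$. The **order** $\ell\ge1$ is the least integer for which $(m_{2\ell-1},m_{2\ell})$ differs from its Gaussian value. The **width** of the codebook is
$$w=\frac1M\,\mathbb E\max_{c\in\mathcal C}\langle g,c\rangle .$$
The full cube has $w=\sqrt{2/\pi}$. Codes with rate bounded below also have width bounded below, since by the Sauer–Shelah lemma they shatter a constant fraction of the coordinates.

### 2.2 Divergence versus worst-user loss

**Problem.** Every $f$-divergence between $Q_{U,c}$ and $\gamma$ is unchanged by the rotation. Such a divergence allows for a generator built with knowledge of the key, so it cannot register any benefit from drawing the key afterwards.

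We therefore follow the order of events in the scenario.

**Definition 2 (Worst-user loss).**
$$\Gamma=\sup_{q:\mathbb R^L\to[0,1]}\ \mathbb E_U\ \max_{c\in\mathcal C}\ \big|Q_{U,c}(q)-\gamma(q)\big| .$$

The worst user may depend on both the generator and the key. By Markov's inequality, for every generator, a fraction $1-\sqrt\Gamma$ of the keys keeps all users within $\sqrt\Gamma$ of the original quality. This is a fidelity guarantee. It makes no claim about an attacker who adapts a test to observed images.

## 3 A four-moment construction

### 3.1 Embedding and decoding

The cubic $(x^3-3x)+\frac{11}6(x^2-1)$ is orthogonal to affine functions under $\gamma$. The interpolatory quadrature on its roots is therefore exact up to degree four. Its weights are positive, because they are the Gaussian integrals of the squared Lagrange polynomials. This classical Gauss–Radau rule defines a law $\nu^\star$:

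| Atom | $(-2-\sqrt{37})/3$ | $-1/2$ | $(-2+\sqrt{37})/3$ |
|---|---|---|---|
| Weight (rounded) | 0.036 | 0.653 | 0.311 |

The square of the cubic has mean zero under $\nu^\star$, so six moments cannot match, and the order is $\ell=3$.

Alice embeds as in Definition 1. The decoder projects the estimated seed on $u_i$ and makes the maximum-likelihood choice between $\nu^\star$ and its reflection. These two laws differ, so under Gaussian noise of any finite variance the resulting binary symmetric channel has positive capacity.

### 3.2 Theoretical analysis

The law $\nu$ is fixed while $L\to\infty$. We call a sequence of systems **regular** if $M\to\infty$, $M\le(1-\varepsilon)L$ and $w\ge\varepsilon$, for a fixed $\varepsilon\in(0,\frac12]$. All proofs are in Appendix C.

**Rate.** Each additional pair of matched moments gains a factor $\sqrt L$.

**Proposition 1 (Uniform invariance principle).** *For all $L$, $M$ and $\mathcal C$,*
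$$\Gamma\le C_\nu\sum_{n=L-M+1}^{L}n^{-\ell/2}.$$
*For regular sequences this is sharp: $\Gamma\asymp\min\{1,ML^{-\ell/2}\}$.*

**Limit.** At the critical payloads, the supremum over generators can be computed.

**Proposition 2 (Asymptotic worst-user loss).** *Consider a regular sequence.*

*(a) If $(m_1,m_2)\ne(0,1)$, then*
$$\Gamma=2\Phi\!\left(\frac{M}{2\sqrt L}\sqrt{w^2m_1^2+\tfrac12(m_2-1)^2}\right)-1+o(1).$$

*(b) If $(m_1,m_2)=(0,1)$, then*
$$\Gamma=d_{\rm TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,I_2)\big)+o(1),\qquad 
\Sigma=\begin{pmatrix}1&\alpha wm_3/\sqrt2\\ \alpha wm_3/\sqrt2&1+\alpha(m_4-3)/2\end{pmatrix}.$$

*In both cases the limit is attained by a score depending only on $z_1$ and $|z|$.*

The unlucky user is the one whose codeword best aligns with the first row of $U$. For this user, the first moment shifts $z_1$ and the second shifts $|z|$. The third moment correlates $z_1$ with $|z|$, and the fourth changes the spread of $|z|$.

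**Corollary 3 (Four-moment theorem).** *For regular sequences with $M\ge\varepsilon L$, we have $\Gamma\to0$ if and only if*
$$(m_1,m_2,m_3,m_4)=(0,1,0,3).$$
*When these moments match, as for $\nu^\star$, every codebook and every $M\le L$ satisfy $\Gamma\le C_\nu(L-M+1)^{-1/2}$.*

The corollary is immediate from Proposition 1. It shows that any growing number of unmarked coordinates suffices. Some are needed: if $M=L$ and $\nu$ has finite support, then $|z|$ takes finitely many values and $\Gamma=1$.

**Two moments are not enough.** Let $\nu$ have density $2\phi$ on $(-\infty,-t)\cup(0,t)$, with $t=\sqrt{2\ln2}$. This law and its reflection average to $\gamma$. It has $m_1=0$ and $m_2=1$, so the formulas of [1] give it zero fidelity loss and an infinite security ratio. However, $m_3=-4\ln2/\sqrt{2\pi}\neq0$. Its worst-user loss stays bounded away from zero along every regular sequence with linear payload.

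## 4 Numerical illustration

We evaluate the leading term of Proposition 2 for the full cube at $L=8192$, the latent size of Sana in [1]. The last column is the hard-decision capacity in bits per marked coordinate, at the inversion noise $\sigma^2=0.21$ reported there. These figures evaluate formulas and are not measurements on a generator.

| Embedding | $m_1$ | $m_2$ | $M=64$ | $M=256$ | $M=1024$ | Capacity |
|---|---|---|---|---|---|---|
| $(\infty,\infty)$-SSB | 0.80 | 1 | 0.18 | 0.63 | 1.00 | 0.42 |
| $(1.6,0)$-SSB | 0.46 | 1.22 | 0.11 | 0.42 | 0.97 | 0.59 |
| $\nu^\star$ | 0 | 1 | 0 | 0 | 0 | 0.18 |

The three-point law carries less per coordinate. Under the requirement $\Gamma\to0$, however, it carries about $0.18L$ bits. The two SSB regimes with positive-rate codes carry only $o(\sqrt L)$.

## 5 Conclusion

A random rotation can protect exponentially many users against an arbitrary generator. At linear payload, it does so exactly when four moments match.

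Our limit formulas do not cover codebooks of vanishing width or the boundary $M/L\to1$, where we only prove the upper bound. The lower bounds concern the worst generator and the worst identifier. How closely trained models approach them is an empirical question.

## References

1. E. Gesny, E. Giboulot. Secure seed-based multi-bit watermarking for diffusion models from first principles. arXiv:2605.06153.
2. Z. Yang et al. Gaussian Shading: provable performance-lossless image watermarking for diffusion models. CVPR 2024.
3. J. Thietke et al. Towards a correct usage of cryptography in semantic watermarks for diffusion models. arXiv:2503.11404.
4. S. Gunn, X. Zhao, D. Song. An undetectable watermark for generative image models. ICLR 2025.
5. EigenMark: robust and undetectable image watermarking. arXiv:2612.19030.
6. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
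7. I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. arXiv:2403.04744.
8. B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011.
9. S. Chatterjee. A generalization of the Lindeberg principle. Ann. Probab., 2006.
10. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Ann. of Math., 2010.
11. F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. IMRN, 2011. Numbering as in arXiv:0907.2858.
12. R. Latała. Estimates of moments and tails of Gaussian chaoses. Ann. Probab., 2006.
13. E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.
14. B. Klartag, S. Sodin. Variations on the Berry–Esseen theorem. arXiv:1002.3970.
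15. Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805.
16. G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. Ann. of Math., 1982.
17. A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

## Appendix A. Notation

**Constants.** The positive constants $C,\kappa$ may change from line to line. They depend on $\nu$ and on fixed parameters, but never on $L$, $M$, $\mathcal C$ or $q$. We write
$$N(f)=\mathbb E_U\max_{c\in\mathcal C}|Q_{U,c}(f)|.$$

**Spaces and distributions.** The standard Gaussian density and distribution function are $\phi$ and $\Phi$. The orthogonal projection onto $W$ is $P_W$. For a tensor, $\|\cdot\|$ is the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm inj}$ is its largest inner product with a tensor product of unit vectors.

**Hermite expansions.** Let $h_j$ be the orthonormal Hermite polynomials. Define symmetric tensors $H_j$ by
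$$e^{\langle t,z\rangle-|t|^2/2}=\sum_j\langle H_j(z),t^{\otimes j}\rangle/\sqrt{j!}.$$
The degree-$j$ part of $f$ is $\Pi_jf=\langle A_j,H_j\rangle$, where $A_j=\mathbb Ef(g)H_j(g)$ and $\|A_j\|=\|\Pi_jf\|_2$.

**Noise.** Put $T_\rho=\sum_j\rho^j\Pi_j$. For $\rho\in[0,1]$, this is $T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}g)$. Let $\nu_\rho$ be the law of $\rho x+\sqrt{1-\rho^2}g$ with $x\sim\nu$. Then $\nu_0=\gamma$, $\nu_1=\nu$, and
$$\int e^{x^2/4}d\nu_\rho\le\sqrt2\int e^{x^2/4}d\nu,\qquad \int h_j\,d\nu_\rho=\rho^j\int h_j\,d\nu .$$
The last integral vanishes for $1\le j\le2\ell-2$.

## Appendix B. Results used

**(B1) Brascamp–Lieb on the rotation group** [11, Proposition 9]. Let $V$ be Haar on $O(d)$, $d\ge3$, and let the unit vectors $\theta_j$ satisfy $\sum_j\theta_j\theta_j^\top\preceq KI$. For Borel sets $S_j$,
$$\mathbb P(V\theta_j\in S_j\text{ for all }j)\le\prod_j\mathbb P(V\theta_j\in S_j)^{1/(2K)}.$$
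The reference treats $SO(d)$. The same bound holds on the other coset, which has the same marginals.

**(B2) Gaussian chaos** [12, Theorem 1]. For a tensor $B$ of order $d$, independent standard Gaussian vectors $g_1,\dots,g_d$, and $p\ge2$,
$$\|\langle B,g_1\otimes\dots\otimes g_d\rangle\|_p\le C_d\big(p^{d/2}\|B\|_{\rm inj}+p^{(d-1)/2}\|B\|\big).$$

**(B3) Analyticity** [13, Chapter III]. For $2\le s<\infty$ and $|\arg t|<\pi/s$, the operator $T_{e^{-t}}$ is a contraction of $L^s(\gamma)$.

We also use Cramér's bound $|h_j(x)|\le Ce^{x^2/4}$, Gaussian hypercontractivity, Bernstein's inequality, and the standard norm bound for matrices with independent centered sub-Gaussian entries.

## Appendix C. Proofs

### C.1 A maximal inequality

A union bound over users costs a factor $2^M$. The next lemma replaces this cost by a change from the $L^1$ norm to a fixed $L^r$ norm. Brascamp–Lieb inequalities also stand in for independence in [14, 15].

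**Lemma C.1.** *Let $K\ge1$, and let $P\ge1$ be an integer. Let $\xi$ be a random vector in $\mathbb R^d$, $d\geq3$, with direction $\theta=\xi/|\xi|$ (and $\theta=e_1$ if $\xi=0$). Suppose that $P$ independent copies satisfy*
$$\mathbb P\Big(\sum_{j\le P}\theta_j\theta_j^\top\preceq KI\Big)\ge1-e^{-P}.\tag{1}$$
*Let $\mathcal D\subset O(d)$ have at most $e^{KP}$ elements, and let $V$ be Haar and independent of $\xi$. Then, with $r=16K^2$, every Borel $f$ satisfies*
$$\mathbb E_V\max_{D\in\mathcal D}\mathbb E_\xi|f(VD\xi)|\le4\|f(V\xi)\|_r .$$

*Proof.* For a Borel set $S$, put $F(V)=\mathbb P_\xi(V\xi\in S)$ and $\mathbb EF=e^{-t}$. We claim that
$$\mathbb E\max_DF(VD)\le2e^{-t/(8K^2)}.\tag{2}$$
This is trivial for $t<4K^2$. For $t>4K^2P$, it follows from the union bound $e^{KP-t}$.

In the remaining case, take $p=\lceil4K^2P/t\rceil$. Then $p\le P$ and
$$\frac t{8K^2}\le\frac Pp\le\frac t{4K^2}.$$
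Let $G(V)$ be the probability, over the copies $\xi_j$, that the event in (1) holds and $V\xi_1,\dots,V\xi_p\in S$. For every $V$,
$$F(V)^p\le G(V)+e^{-P}.$$
The error term is deterministic, so it will not be multiplied by $|\mathcal D|$.

Apply (B1) conditionally on the copies, then use their independence and Jensen's inequality. This gives $\mathbb EG\le e^{-tp/(2K)}$. Hence
$$\mathbb E\max_DF(VD)\le\big(e^{KP-tp/(2K)}+e^{-P}\big)^{1/p}\le e^{-t/(4K)}+e^{-t/(8K^2)},$$
which proves (2).

For $S=\{|f|>y\}$, Markov's inequality bounds the right side of (2) by $2\min\{1,\|f(V\xi)\|_r^2/y^2\}$. Integrating over $y>0$ finishes the proof. ∎

We will apply the lemma under the following condition, where $\beta$ is fixed:
$$m_1=0\quad\text{or}\quad M\le\beta\sqrt L.\tag{3}$$

**Lemma C.2.** *Assume (3), with $L$ large. Let $\xi$ have $d\in[L/2,L]$ independent coordinates with laws in $\{\nu_\rho:0\le\rho\le1\}$, at most $M$ of them different from $\gamma$. Then Lemma C.1 applies to any $2^M$ orthogonal matrices, with $K$ depending only on $\nu$ and $\beta$.*

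*Proof.* The coordinates are uniformly sub-Gaussian, with second moments at least $\min\{1,m_2\}>0$. Thus $|\xi|^2\ge\kappa L$ outside an event of probability $e^{-\kappa L}$, for some $\kappa\le1$.

Take $P=\lceil\kappa M/2\rceil\le M$, and stack $P$ copies of $\xi$ in a matrix $X$. With probability at least $1-e^{-L}$, we have $\|X-\mathbb EX\|_{\rm op}\le C\sqrt L$. By (3), we also have $\|\mathbb EX\|_{\rm op}\le|m_1|\sqrt{PM}\le C\sqrt L$.

For a large constant $K$, the event in (1) therefore fails with probability at most $(L+1)e^{-\kappa L}\le e^{-P}$. Increasing $K$ ensures $2^M\le e^{KP}$. ∎

### C.2 One marked direction

The next lemma is an $L^r$ form of the Hermite argument of [7].

**Lemma C.3.** *Let $\tau$ be a signed measure with $\int e^{x^2/4}d|\tau|\le K$, and put $a_j=\int h_j\,d\tau$. Let $|f|\le1$ on $\mathbb R^n$, $n\ge19$. For $u$ uniform on the sphere, set*
$$D(u)=\int\mathbb E_gf(xu+P_{u^\perp}g)\,\tau(dx).$$
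*For every $r\ge2$ and every integer $k\ge1$,*
$$\|D\|_r\le C_{K,r,k}\Big(\sum_{j\le k}|a_j|\,n^{-\lceil j/2\rceil/2}+n^{-k/(4r)}\Big).$$

*Proof.* Cramér's bound gives $|a_j|\le CK$. The function $x\mapsto\mathbb E_gf(xu+P_{u^\perp}g)$ has Hermite coefficients $\langle A_j,u^{\otimes j}\rangle$. Replacing $f$ by $T_\rho f$, with $\rho<1$, thus replaces $D$ by the absolutely convergent series
$$D_\rho(u)=\sum_j\rho^ja_j\langle A_j,u^{\otimes j}\rangle.$$
As $\rho\uparrow1$, $T_\rho f\to f$ boundedly in $\gamma$-measure. The law of $xu+P_{u^\perp}g$, averaged over $u$, is absolutely continuous. Hence $D_\rho\to D$ in $L^1$.

*High degrees.* Let $u'$ be an independent copy of $u$, and put
$$b_j(n)=\mathbb E\langle u,u'\rangle^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{n+2i}.$$
Since $\|A_j\|\le1$, we have $\mathbb E\langle A_j,u^{\otimes j}\rangle^2\le\|\mathbb Eu^{\otimes2j}\|=b_j(n)^{1/2}$. The numbers $b_j(n)$ decrease in both $j$ and $n$, and $b_j(19)=O(j^{-9})$. Therefore
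$$\sum_{j>k}b_j(n)^{1/4}\le b_k(n)^{1/8}\sum_jb_j(19)^{1/8}\le Cn^{-k/8}.$$
By Fatou's lemma, $D-\sum_{j\le k}a_j\langle A_j,u^{\otimes j}\rangle$ has $L^2$ norm at most $Cn^{-k/8}$. It is also bounded by $C$, so its $L^r$ norm is at most $Cn^{-k/(4r)}$.

*Low degrees.* The Hermite coefficients of $\langle A_j,g^{\otimes j}\rangle$ are fixed multiples of the iterated traces of $A_j$. There are at most $\lfloor j/2\rfloor$ traces to take, and each increases the norm by at most a factor $\sqrt n$. Hypercontractivity gives
$$\|\langle A_j,g^{\otimes j}\rangle\|_r\le Cn^{\lfloor j/2\rfloor/2}.$$
The norm and direction of $g$ are independent. Dividing by $\||g|^j\|_r\ge n^{j/2}$ gives $\|\langle A_j,u^{\otimes j}\rangle\|_r\le Cn^{-\lceil j/2\rceil/2}$. ∎

### C.3 Proposition 1: upper bound

We use Lindeberg's replacement method. A block of Gaussian coordinates supplies the smoothing that $q$ lacks. A *hybrid* is an embedding as in Definition 1 in which each marked coordinate has its own law from $\{\nu_\rho\}$.

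**Lemma C.4 (One replacement).** *Assume (3), with $L$ large. Let the hybrids $Q,Q'$ differ only at coordinate $i$, where their laws are $\nu$ and $\nu_\rho$. Suppose that $n-1$ other coordinates have law $\gamma$, where $19\le n\le L/2$. For $|q|\le1$,*
$$\mathbb E_U\max_c|Q_{U,c}(q)-Q'_{U,c}(q)|\le C\big((1-\rho)n^{-\ell/2}+n^{-\ell}\big).$$

*Proof.* Let $B$ index those $n-1$ Gaussian coordinates, and let $R$ be the complement of $B\cup\{i\}$. Let $W$ be the span of $u_i$ and $(u_j)_{j\in B}$. Put $c_j=1$ for $j>M$, and define
$$D(y,W,u)=\int\mathbb E_g\,q(y+xu+P_{W\cap u^\perp}g)\,(\nu-\nu_\rho)(dx).$$
The difference to be bounded equals
$$\mathbb E_xD\Big(\sum_{j\in R}c_jx_ju_j,\ W,\ c_iu_i\Big).$$

Condition on $u_i$ and $(u_j)_{j\in B}$. The remaining columns form a Haar basis of $W^\perp$, on which
$$f(y)=|D(y,W,u_i)|+|D(y,W,-u_i)|$$
is a fixed function. Apply Lemmas C.1 and C.2 with the diagonal sign matrices, then remove the conditioning by Jensen's inequality. The expected maximum is at most
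$$8\,\Big\|D\Big(\sum_{j\in R}x_ju_j,\ W,\ u_i\Big)\Big\|_r ,$$
where $r$ is a constant.

Now condition instead on $(x_j,u_j)_{j\in R}$. This fixes the first two arguments of $D$ and leaves $u_i$ uniform on the sphere of $W$. Apply Lemma C.3 with $k=\lceil4r\ell\rceil$. The coefficients of $\nu-\nu_\rho$ vanish for $j\le2\ell-2$, and the others are at most $Cj(1-\rho)$ in absolute value. ∎

The upper bound in Proposition 1 is trivial if $L$ is bounded, if $L-M<18$, or if $\ell=1$ and $M>\sqrt L$. In each case the sum is bounded below by a positive constant.

Otherwise (3) holds. Replace coordinates $i=M,M-1,\dots,1$ by Gaussians. At step $i$, apply Lemma C.4 with $\rho=0$ and
$$n=\min\{L-i+1,\lfloor L/2\rfloor\}\ge(L-i+1)/3.$$
The last hybrid is $\gamma$. Summing the errors proves the bound. ∎

### C.4 Scores without linear or radial structure

Call a regular sequence **critical** if $\ell\in\{1,2\}$ and $ML^{-\ell/2}\to\beta\in(0,\infty)$. Condition (3) then holds after enlarging its constant. We assume criticality throughout this subsection.

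**Lemma C.5.** *There are constants $C$ and $s\in[2,\infty)$ such that $N(f)\le C\|f\|_{L^s(\gamma)}$ for all $f$ and all large $L$.*

*Proof.* Let $p$ be the density of $|x|^2$, and let $f_n$ be the $\chi_n^2$ density. Averaged over $U$, the vector $Ux$ has density $p(|z|^2)/f_L(|z|^2)$ with respect to $\gamma$. By Lemmas C.1 and C.2 and Hölder's inequality, it suffices to bound this ratio in $L^{1+\theta/2}(\gamma)$ for a constant $\theta>0$.

With $I(t)=t-1-\ln t$, Stirling's formula gives
$$\sqrt n\,f_n(y)\asymp\exp\Big(-\frac{n-2}2\,I\Big(\frac y{n-2}\Big)\Big).\tag{4}$$
Take $n=L-M\ge\varepsilon L$, so that $p(y)=\mathbb Ef_n(y-\sum_{i\le M}x_i^2)$. We claim that, for some constant $\theta\in(0,1)$,
$$\sqrt L\,p(y)\le C\big(\sqrt L\,f_L(y)\big)^\theta\qquad(y>0).\tag{5}$$

The identity $f_n(v)=(1-2\lambda)^{1-n/2}e^{-\lambda v}f_n((1-2\lambda)v)$ gives
$$\sqrt L\,p(y)\le C\,\mathbb Ee^{\lambda(|x|^2-y)}\qquad(|\lambda|\le1/8).$$
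Moreover, $\mathbb E|x|^2=L+O(\sqrt L)$ and the $x_i^2$ are sub-exponential. Optimizing over $\lambda$ yields
$$\sqrt L\,p(y)\le C\exp\big(-\kappa\min\{(y-L)^2/L,\ |y-L|\}\big).$$
Together with (4), this proves (5) for $y\ge\varepsilon^2L/100$.

For smaller $y$, we have $p(y)\le f_n(y)$, because $f_n$ increases on $[0,n-2]$. In that range,
$$I\big(y/(n-2)\big)\ge\tfrac12\ln(L/y),\qquad I\big(y/(L-2)\big)\le\ln(L/y).$$
So (4) again gives (5).

Finally, (4) and (5) imply
$$\int p^{1+\theta/2}f_L^{-\theta/2}\,dy\le\frac C{\sqrt L}\int\big(\sqrt L\,f_L\big)^{\theta/2}\,dy\le C.\qquad∎$$

Define
$$\operatorname{str}(q)=\sup_{|v|=1}\big\|\mathbb E\big[q(g)\,\big|\,\langle v,g\rangle,|g|\big]\big\|_2 .$$

**Lemma C.6 (Fixed degree).** *If $|q_L|\le1$ and $\operatorname{str}(q_L)\to0$, then $N(\Pi_jq_L)\to0$ for each fixed $j$.*

*Proof.* The case $j=0$ is clear. For $j\ge1$, write $\Pi_jq_L=\langle A,H_j\rangle$, with $\|A\|\le1$.

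*Expansion.* Under $Q_{U,c}$,
$$\mathbb Ee^{\langle t,z\rangle-|t|^2/2}=\prod_{i\le M}\Big(1+\sum_{l\ge2\ell-1}\frac{\int h_l\,d\nu}{\sqrt{l!}}\langle t,c_iu_i\rangle^l\Big).$$
Thus $Q_{U,c}(\Pi_jq_L)$ is a fixed finite linear combination of sums
$$\sum_{i_1,\dots,i_s\text{ distinct}}\Big\langle A,\bigotimes_{b=1}^s(c_{i_b}u_{i_b})^{\otimes l_b}\Big\rangle,\qquad l_b\ge2\ell-1,\quad\sum_bl_b=j.$$

Let $J=I_L/\sqrt L$, a tensor of norm one. Let $Y_e(u)$ be the projection of $u^{\otimes e}$ onto the traceless symmetric tensors. For unit $u$, the harmonic decomposition is
$$u^{\otimes l}=\sum_{2k+e=l}\frac{l!\,L^{k/2}}{e!\,k!\,2^k\prod_{a=0}^{k-1}(L+2e+2a)}\operatorname{Sym}\big(J^{\otimes k}\otimes Y_e(u)\big).$$
Its coefficients are $O(L^{-k/2})$. It therefore suffices to bound the terms
$$L^{-\sum_bk_b/2}\sum_{i_1,\dots,i_s\text{ distinct}}\Big\langle B,\bigotimes_bY_{e_b}(c_{i_b}u_{i_b})\Big\rangle,\qquad2k_b+e_b=l_b.\tag{6}$$
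Here $B$ is the contraction of $A$ with $\sum_bk_b$ copies of $J$. It is symmetric, and $\|B\|\le1$.

*A bound for each summand.* Traceless symmetric tensors of order $e$ form an irreducible representation of dimension $\asymp L^e$. By Schur's lemma, independent uniform unit vectors $v_b$ satisfy
$$\mathbb E\Big\langle B,\bigotimes_bY_{e_b}(v_b)\Big\rangle^2\le CL^{-\sum_be_b}.\tag{7}$$

The same bound holds for a Haar orthonormal frame. To see this, average the square over a common rotation of the $v_b$. By the first fundamental theorem for $O(L)$, the result is a polynomial $\pi$ of degree at most $j$ in
$$Z=\big(\sqrt L\langle v_a,v_b\rangle\big)_{a<b}.$$
The expectation for a frame is $\pi(0)$, while the left side of (7) is $\mathbb E|\pi(Z)|$. The vector $Z$ converges in law to a standard Gaussian vector. Hence $|\pi(0)|\le C\,\mathbb E|\pi(Z)|$ for large $L$, uniformly over polynomials of degree at most $j$. Indeed, otherwise normalized counterexamples would converge along a subsequence to a nonzero polynomial with zero Gaussian $L^1$ norm.

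The codeword changes only the signs of the summands in (6). The expected maximum of the absolute value of (6) is therefore at most
$$C\prod_bML^{-(k_b+e_b)/2}.$$
Each integer $k_b+e_b=(l_b+e_b)/2$ is at least $\ell$, and exceeds $\ell$ if $e_b\ge2$. Since $M=O(L^{\ell/2})$, the term is $O(L^{-1/2})$ unless $e_b\in\{0,1\}$ and $k_b+e_b=\ell$ for every $b$.

*The remaining terms.* Suppose that $d$ of the $e_b$ equal one. Summing over the other indices writes (6) as a bounded multiple of $L^{-d(\ell-1)/2}S_c$, where
$$S_c=\sum_{i_1,\dots,i_d\text{ distinct}}\langle B,c_{i_1}u_{i_1}\otimes\dots\otimes c_{i_d}u_{i_d}\rangle .$$

For a unit vector $v$,
$$\langle B,v^{\otimes d}\rangle=\mathbb E\Big[q_L(g)\,\big\langle H_j(g),J^{\otimes(j-d)/2}\otimes v^{\otimes d}\big\rangle\Big].$$
The polynomial multiplying $q_L$ has $L^2$ norm at most one. It is invariant under orthogonal maps fixing $v$, so it depends only on $\langle v,g\rangle$ and $|g|$. Thus $|\langle B,v^{\otimes d}\rangle|\le\operatorname{str}(q_L)$. This settles $d=0$. For $d\ge1$, polarization gives $\|B\|_{\rm inj}\le C\operatorname{str}(q_L)$.

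Colour $\{1,\dots,M\}$ independently and uniformly with $d$ colours. Then
$$S_c=d^d\,\mathbb E_{\rm col}\Big\langle B,\bigotimes_{b=1}^d\ \sum_{i\text{ of colour }b}c_iu_i\Big\rangle.$$
For a fixed colouring and codeword, the $d$ sums have the law of a Haar frame scaled by factors at most $\sqrt M$. Hence
$$\|S_c\|_p\le CM^{d/2}\,\|\langle B,u_1\otimes\dots\otimes u_d\rangle\|_p.$$

Construct this frame by Gram–Schmidt from Gaussian vectors, $g_b=\sum_{a\le b}R_{ab}u_a$. The $R_{ab}$ are independent of each other and of the frame. They are centered for $a<b$, and $\mathbb ER_{bb}\asymp\sqrt L$. Consequently
$$\mathbb E\Big[\bigotimes_bg_b\,\Big|\,u_1,\dots,u_d\Big]=\Big(\prod_b\mathbb ER_{bb}\Big)\bigotimes_bu_b.$$
Jensen's inequality and (B2), with $p=M$, now give
$$\mathbb E\max_c|S_c|\le2\max_c\|S_c\|_M\le C\big(M/\sqrt L\big)^d\big(\operatorname{str}(q_L)+M^{-1/2}\big).$$
After multiplication by $L^{-d(\ell-1)/2}$, the prefactor is $C(ML^{-\ell/2})^d=O(1)$. So these terms also tend to zero. ∎

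The passage from fixed degree to bounded functions uses a holomorphic semigroup, in the spirit of [16].

**Lemma C.7.** *If $|q_L|\le1$ and $\operatorname{str}(q_L)\to0$, then $N(q_L)\to0$.*

*Proof.* Fix $\rho\in(0,1)$. Applying $T_\rho$ to the score is the same as replacing $\nu$ by $\nu_\rho$ in every marked coordinate. Using Lemma C.4 $M$ times, with $n=\lfloor\varepsilon L\rfloor$, gives
$$N(q_L-T_\rho q_L)\le C(1-\rho)+o(1),$$
where $C$ does not depend on $\rho$. It remains to show that $N(T_\rho q_L)\to0$.

Choose a measurable codeword $c(U)$ and sign $\sigma(U)$ attaining the maximum in $N(T_\rho q_L)$. By Lemma C.5, the linear functionals
$$\Lambda_L(f)=\mathbb E_U\,\sigma(U)\,Q_{U,c(U)}(f)$$
are uniformly bounded on $L^s(\gamma)$.

Consider
$$\Omega=\{0\}\cup\{e^{-t}:t\ne0,\ |\arg t|<\pi/s\}.$$
This set contains $[0,1)$. It also contains a disc around zero, because the sector contains vertical segments of length $2\pi$ at all large real parts. It is therefore open and connected.

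On $\Omega$, the map $\omega\mapsto T_\omega q_L$ is holomorphic in $L^2$ and, by (B3), bounded by one in $L^s$. Hence it is holomorphic in $L^s$. The functions $F_L(\omega)=\Lambda_L(T_\omega q_L)$ are thus holomorphic and uniformly bounded.

By Lemma C.6, each Taylor coefficient $\Lambda_L(\Pi_jq_L)$ tends to zero. Montel's theorem and the identity theorem give $F_L\to0$ on $\Omega$. Since $F_L(\rho)=N(T_\rho q_L)$, letting $\rho\uparrow1$ completes the proof. ∎

### C.5 Proposition 2: asymptotic worst-user loss

Pass to a subsequence along which $w$ and $\alpha$ converge and $ML^{-\ell/2}\to\beta\in[0,\infty]$. We keep the letters $w,\alpha$ for the limits. If $\beta=0$, both sides of the claimed formula tend to zero, the left by Section C.3. This includes every $\ell\ge3$.

**Typical keys.** Fix a subspace $V$ of constant dimension $d$, identified with $\mathbb R^d$. Put
$$v_i=P_Vu_i,\qquad b_c=\frac{\sqrt L}M\sum_{i\le M}c_iv_i.$$
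With probability tending to one,
$$\max_i|v_i|\le\frac{\ln L}{\sqrt L},\qquad\sum_{i\le M}v_iv_i^\top=\alpha I_d+o(1),\qquad\max_c|b_c|=w+o(1).\tag{8}$$
Indeed, for a fixed unit $v\in V$, the vector $U^\top v$ has the law of $g/|g|$. This gives the first two statements. By the Gaussian Poincaré inequality, $M^{-1}\max_c\sum_{i\le M}c_ig_i$ has variance at most $1/M$. Therefore
$$\max_c\langle v,b_c\rangle\to w\quad\text{in probability}.\tag{9}$$
Finite nets of the unit sphere of $V$ then give the third statement.

**The case $\beta=\infty$.** Here $\ell=1$. Take $V=\mathbb Re_1$ and the codeword maximizing (9) for $v=e_1$. The statistics $z_1$ and $(|z|^2-L)/\sqrt{2L}$ have bounded variances. Their means are
$$m_1(w+o(1))\frac M{\sqrt L}\qquad\text{and}\qquad(m_2-1)\frac M{\sqrt{2L}}.$$
At least one of these diverges, so Chebyshev's inequality gives $\Gamma\to1$.

**The critical case: a finite-dimensional limit.** Take any deterministic sequence of keys satisfying (8), and codewords with $b_c\to b$. Consider
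$$Z=\Big(P_Vz,\frac{|z|^2-L}{\sqrt{2L}}\Big)=\sum_{i\le L}\Big(c_ix_iv_i,\frac{x_i^2-1}{\sqrt{2L}}\Big),$$
where $c_i=1$ for $i>M$.

If $\ell=1$, then $\alpha=0$, and the sum over $i\le M$ converges in probability to
$$\beta\big(m_1b,\ (m_2-1)/\sqrt2\big).$$
If $\ell=2$, Lindeberg's central limit theorem shows that this sum converges in law to a centered Gaussian vector with covariance
$$\alpha\begin{pmatrix}I_d&m_3b/\sqrt2\\m_3b^\top/\sqrt2&(m_4-1)/2\end{pmatrix}.$$

Now rotate the $n=L-M$ unmarked coordinates. Their contribution has the law of
$$\Big(Gg',\ \frac{|g'|^2+\chi^2_{n-d}-n}{\sqrt{2L}}\Big),\qquad G\to\sqrt{1-\alpha}\,I_d,$$
where $g'\sim\mathcal N(0,I_d)$ is independent of the chi-square variable. By the local limit theorem for $\chi^2$, this converges in total variation to $\mathcal N(0,(1-\alpha)I_{d+1})$.

The marked and unmarked contributions are independent, and convolution with a nondegenerate Gaussian turns weak convergence into convergence in total variation. So $Z$ converges in total variation to a Gaussian law. Under $\gamma$, it converges in total variation to $\mathcal N(0,I_{d+1})$.

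Rotate $b$ onto the first axis. In both limits, the other $d-1$ linear coordinates are standard and independent of the rest. The distance between the two limits is therefore $\Psi(|b|)$, where $\Psi(w)$ denotes the limit claimed in Proposition 2.

The function $\Psi$ is nondecreasing on $[0,w]$. Indeed, replacing the first coordinate $Z_1$ by $\rho Z_1+\sqrt{1-\rho^2}g$ preserves the standard Gaussian law, replaces $b$ by $\rho b$, and cannot increase total variation.

The sequences of keys and codewords were arbitrary. Hence every sequence of scores $q^{(1)}\in[0,1]$ depending only on $(P_Vz,|z|)$ satisfies
$$\limsup N\big(q^{(1)}-\gamma(q^{(1)})\big)\le\Psi(w).\tag{10}$$
Conversely, take $V=\mathbb Re_1$, the codeword maximizing (9), and the indicator of an optimal set for the two limiting laws. This gives $\liminf\Gamma\ge\Psi(w)$.

**The critical case: arbitrary scores.** We use an energy increment, as in weak regularity [17]. Fix $\eta>0$ and a score $q$. Starting from $V=\mathbb Re_1$, put
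$$q^{(1)}=\mathbb E\big[q\,\big|\,P_Vg,|g|\big],\qquad q^{(2)}=q-q^{(1)}.$$
If $\operatorname{str}(q^{(2)})>\eta$, add a witnessing direction to $V$. This increases $\|q^{(1)}\|_2^2$ by more than $\eta^2$. The process therefore stops with
$$\dim V\le1+\eta^{-2},\qquad\operatorname{str}(q^{(2)})\le\eta,\qquad|q^{(2)}|\le1.$$
Since $\gamma(q^{(1)})=\gamma(q)$, the bound (10) gives
$$\limsup\Gamma\le\Psi(w)+\limsup_L\ \sup\{N(f):|f|\le1,\ \operatorname{str}(f)\le\eta\}.$$
By Lemma C.7 and a diagonal argument, the last term tends to zero as $\eta\to0$. ∎

### C.6 Proposition 1: lower bound

Along subsequences where $ML^{-\ell/2}$ stays bounded away from zero, so does $\Gamma$, by Proposition 2. We may therefore assume that $ML^{-\ell/2}\to0$.

Let $d_j=\int x^j\,d(\nu-\gamma)$, and choose $s\in\{\pm1\}$ with $s\,d_{2\ell-1}d_{2\ell}\ge0$. Put
$$f(z)=\exp\big(\mathrm i\,(sz_1+|z|^2/\sqrt L)\big),$$
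so that $|\gamma(f)|\to e^{-3/2}$. Take $V=\mathbb Re_1$ and the codeword maximizing (9) for $v=e_1$. With probability tending to one, (8) holds and
$$\sum_{i\le M}c_iv_i=(w+o(1))\frac M{\sqrt L},\qquad\sum_{i\le M}|v_i|\le\frac M{\sqrt L}.$$

Both $Q_{U,c}(f)$ and $\gamma(f)$ factor in the basis $(u_i)$, so
$$\frac{Q_{U,c}(f)}{\gamma(f)}=\prod_{i\le M}(1+\delta_i),\qquad
\delta_i=\frac{\int e^{\mathrm i(sc_iv_ix+x^2/\sqrt L)}\,d(\nu-\gamma)}{\int e^{\mathrm i(sc_iv_ix+x^2/\sqrt L)}\,d\gamma}.$$
Since $d_j=0$ for $j\le2\ell-2$, Taylor's formula gives, uniformly in $i$,
$$\delta_i=\frac{\mathrm i^\ell}{\ell!\,L^{\ell/2}}\Big(d_{2\ell}+\ell s\,d_{2\ell-1}\sqrt L\,c_iv_i\Big)+O\Big(\big(\ln L/\sqrt L\big)^{\ell+1}\Big).$$
In particular, $\sum_i|\delta_i|=O(ML^{-\ell/2})\to0$. It follows that
$$\Big|\frac{Q_{U,c}(f)}{\gamma(f)}-1\Big|=\frac{M}{\ell!\,L^{\ell/2}}\Big(|d_{2\ell}|+\ell w\,|d_{2\ell-1}|+o(1)\Big).$$
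The bracket is bounded away from zero, by the definition of $\ell$ and because $w\ge\varepsilon$. One of the two scores $(1+\operatorname{Re}f)/2$ and $(1+\operatorname{Im}f)/2$ therefore gives $\Gamma\ge\kappa ML^{-\ell/2}$. ∎
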